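# When Is Policy Iteration Polynomial for the Online Shortest Path Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online shortest path problem, a traveler sees the random costs of the arcs leaving each node on arrival, and these costs are drawn afresh at every visit. Boyles and Rambha used policy iteration to detect unbounded instances and asked whether the network structure makes it polynomial. We show that the answer depends on the distribution of the costs. Suppose the cost fluctuations have stretched-exponential tails and contain an independent component with a moderate hazard rate, as with normal or logit noise of fixed scale. Then a number of iterations polynomial in the network size and $\ln(1/\varepsilon)$ either proves the instance bounded and solves it within $\varepsilon$, or exposes a recurrent class of average cost at most $\varepsilon$. The bound does not involve the mean costs or the expected trip length. For independent, identically distributed noise meeting the hazard condition, the tail condition is necessary and sufficient, so lognormal and Pareto noise fail. The hazard condition cannot be dropped: uniform and truncated normal noise admit superpolynomial runs from suitable initial policies. So do independent two-point costs, which settles the original discrete question in the negative.

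**Keywords:** online routing; recourse; policy iteration; negative arc costs; hazard rate; Newton's method

## 1 Introduction

The online shortest path (OSP) problem asks for a routing policy of least expected cost when arc costs are learned during the trip [12, 14]. If costs can be negative, a traveler may profit from circulating forever even though no cycle has negative expected cost [12]. Boyles and Rambha [3] showed, for discrete costs, that this happens exactly when some policy has a recurrent class of negative average cost, and that policy iteration finds such a class. They closed by asking whether policy iteration, which is exponential for general Markov decision processes (MDPs) [6], is polynomial on these networks. We study this question for discrete costs and for the continuous costs used in Markovian route choice models [2, 7].

Consider a directed graph with a destination $t$, a set $N$ of $n$ other nodes, $m$ arcs, and maximum out-degree $d$. Every node has a path to $t$. Loops and parallel arcs are allowed; subdividing arcs removes them without changing the iterates below. Arc $a$ has a random cost $c_a$ with finite mean $\mu_a$. At each arrival at a node, the costs of its outgoing arcs are drawn independently of the past and revealed. A *policy* $\pi$ picks an arc as a function of the node and these costs.

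A policy defines a vector $\bar c^\pi$ of expected one-step costs and a transition matrix $P^\pi$ on $N$. It is *proper* if it reaches $t$ with probability one, that is, if it has no recurrent class in $N$. Its *labels* are then $L^\pi=(I-P^\pi)^{-1}\bar c^\pi$. Let $L^*$ be the componentwise infimum of the labels of proper policies. Vectors on $N$ are extended by zero at $t$, and $\|\cdot\|$ is the maximum norm. Define

$$T_\pi L=\bar c^\pi+P^\pi L,\qquad (TL)_i=\mathbb E\min_{a=(i,j)}\{c_a+L_j\}. \tag{1}$$

We have $TL\le T_\pi L$, with equality if $\pi$ is *greedy* for $L$, meaning that it always picks a minimizing arc. Policy iteration starts from a proper policy and repeatedly passes from the current labels $L$ to the labels $L'$ of a greedy policy. While the policies remain proper, $L'\le TL\le L$. We count these iterations, assuming that expectations are evaluated exactly.

The *margin* $\lambda$ of an instance is the infimum of the average cost per step over all recurrent classes of all policies ($+\infty$ if there are none). The instance is unbounded if $\lambda<0$. For any vector $x$, the average cost of a recurrent class of $\pi$ equals the stationary mean of $T_\pi x-x$ on that class. This has two consequences.

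- An improper policy produced by policy iteration has a recurrent class of nonpositive average cost.
- If $Tx\ge x+\sigma$ for a constant $\sigma$, then $\lambda\ge\sigma$.

We call $x$ a *subsolution* if $Tx\ge x$. A subsolution proves that the instance is bounded, since it gives $\lambda\ge0$ and $L^*\ge x$.

Our upper bound uses two conditions, with constants $B,C,\gamma\ge1$. Let $\varphi(u)=u(\gamma+\ln(1/u))^\gamma$, with $\varphi(0)=0$.

**(T)** For every arc and all $x\ge0$, $\Pr(|c_a-\mu_a|>x)\le2\exp(-(x/B)^{1/\gamma})$.

**(H)** At each node, $c_a=\mu_a+\zeta_a+\xi_a$, where the $\xi_a$ are independent of one another and of the vector $\zeta$. Each $\xi_a$ has a density $f_a$ and survival function $\bar F_a$ with $f_a\le C\varphi(\bar F_a)$.

Condition (H) lets the hazard rate $f_a/\bar F_a$ grow like a power of $\ln(1/\bar F_a)$. The vector $\zeta$ may be zero, discrete, or correlated across arcs.

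**Theorem 1.** *Assume (T) and (H), and let $0<\varepsilon\le1/2$. For any mean costs and any proper initial policy, within*

$$O\!\left(BC\,n^2d\,\ln^{2\gamma}(Bm/\varepsilon)\right) \tag{2}$$

*iterations, policy iteration with the tests of Section 2 yields one of the following:*

*(i) a subsolution $x\ge L-\varepsilon$, where $L$ is the current label vector, so that the instance is bounded and $\|L-L^*\|\le\varepsilon$;*

*(ii) a policy with a recurrent class of average cost at most $\varepsilon$.*

*The constant in (2) depends only on $\gamma$.*

For example, take any discrete instance whose costs stay within 1 of their means, and add fresh normal noise of standard deviation $\sigma\le1$ to each arc. On the resulting instance the bound is $O(n^2d\,\sigma^{-1}\ln^2(m/\varepsilon))$.

To state converses, let $F$ be the law of a variable $\xi$ with mean zero. An *$F$-instance* has arbitrary real means and independent fluctuations $c_a-\mu_a$ of law $F$. Policy iteration is *polynomial for $F$* if, on every $F$-instance with $\lambda>\varepsilon$ and from every proper policy, it reaches $\|L-L^*\|\le\varepsilon$ in a number of iterations bounded by a fixed polynomial in $m$ and $\ln(1/\varepsilon)$. Here $0<\varepsilon\le 1/2$.

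**Theorem 2.** *Suppose $F$ has a density $f\le C\varphi(\bar F)$ for some $C$ and $\gamma$. Policy iteration is polynomial for $F$ if and only if there is $c>0$ such that $\Pr(|\xi|>x)\le\exp(-x^c)$ for all large $x$. Necessity holds without the assumption on the density.*

**Theorem 3.** *In each of the following cases there is, for every large $k$, an instance with $O(k^4)$ arcs and a proper initial policy with the stated behavior.*

*(a) The costs are independent, and each takes at most two values, with $O(k)$-bit rational data. Every cycle has positive expected cost and the instance is unbounded, yet the first $2^{k-1}$ policies are proper.*

*(b) The law $F$ satisfies $\Pr(|\xi|>x)\ge\exp(-(\ln x)^c)$ for some $c$ and all large $x$. The instance is an $F$-instance with $\lambda>\varepsilon$, where $\ln(1/\varepsilon)=k^{O(1)}$, and the first $2^{k-1}$ policies have $\|L-L^*\|>\varepsilon$.*

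*(c) The law $F$ has a bounded density, its support is an interval of length $z_0$, and two independent samples satisfy*

$$\Pr(\xi-\xi'>z_0-v)=c_0v^{\alpha-1}\left(1+O(v^\beta)\right)\quad\text{as }v\downarrow0 \tag{3}$$

*for positive constants $c_0,\alpha,\beta$. The conclusion of (b) holds with $\ln(1/\varepsilon)=O(k)$.*

Thus policy iteration is polynomial for normal noise, but not for a normal law truncated at any fixed number of standard deviations. It is polynomial for gamma noise of shape at least one, but not for lognormal noise. Appendix A checks these and other examples.

Earlier iteration bounds do not give Theorem 1. Ye's bound [15] grows with the effective horizon of a discounted MDP, whereas a trip in a network of margin $\varepsilon$ can last on the order of $1/\varepsilon$ steps. Policy iteration is Newton's method [13], and local quadratic convergence is known for regularized MDPs [4, 10], but with constants that degenerate as the discount factor tends to one. For logit noise of a common scale, exponentiation makes the Bellman equation linear [7]; Theorem 1 needs no such structure. Linear programming detects negative recurrent classes in explicit finite MDPs [9] and handles one-step look-ahead [11], but gives no bound for policy iteration.

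On the negative side, long runs are known for general MDPs [6], for deterministic discounted and average-reward MDPs [16], and for MDPs whose data are perturbed once before solving [5]. Part (a) of Theorem 3 adapts these ideas to OSP. Our counter follows the pattern of Friedmann [8], Fearnley [6], and especially Christ and Yannakakis [5]. The new task in parts (b) and (c) is to run a counter when every arc carries fresh noise from one prescribed law.

Section 2 proves Theorem 1 and derives an exact test for unboundedness when $\lambda\ne0$. Section 3 proves Theorems 2 and 3.

## 2 Bounding the number of iterations

Throughout this section we assume (T) and (H). The network structure and (T) confine the labels to a small box, so few iterations can move them far. Condition (H) ensures that a single short move implies near optimality.

### 2.1 Confining the labels

If some cycle has negative expected cost, the Bellman–Ford algorithm finds it and we have outcome (ii). Otherwise, let $\bar L$ be the vector of shortest distances to $t$ under the mean costs. Since $L'_i\le(TL)_i\le\mu_a+L_j$ for each arc $a=(i,j)$, we have $L\le\bar L$ after $n$ iterations, unless an improper policy has already given (ii).

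Replacing $\mu_a$ by $\mu_a+\bar L_j-\bar L_i$ subtracts $\bar L$ from all labels. It changes neither greedy policies nor average costs. We may therefore assume that $\mu\ge0$, and that $L\le0$ from iteration $n$ onward.

Let $\chi=\max_a|c_a-\mu_a|$, with one draw at each node, and let $M=\mathbb E\chi$. By (T) and a union bound, we can choose $W=O(B\ln^\gamma(Bm/\varepsilon))$ such that

$$W>M+1,\qquad \mathbb E(2\chi+M+1-W)_+\le\varepsilon/2. \tag{4}$$

**Proposition 1.** *If $Tx\le x+\varepsilon/2$ and $\min_i x_i<-nW$, then $x$ yields a policy with a recurrent class of average cost at most $\varepsilon$.*

*Proof.* The entries of $x$ cut $[\min_i x_i,0]$ into at most $n$ intervals, one of which is longer than $W$. Let $\mathcal S$ contain the nodes whose entries are at or below its lower end. Then $t\notin\mathcal S$.

Fix $i\in\mathcal S$. Let $X$ and $Y$ be the minima of $c_a+x_j-x_i$ over the arcs $a=(i,j)$ that stay in $\mathcal S$ and leave $\mathcal S$, respectively. An empty minimum is $+\infty$. Since $\mu\ge0$, we have $Y\ge W-\chi$. Let $h$ be the least value of $\mu_a+x_j-x_i$ among the arcs that stay. Then

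$$\varepsilon/2\ge\mathbb E\min(X,Y)\ge\min(h,W)-M.$$

By (4), $h\le M+1$. In particular some arc stays in $\mathcal S$, and $X\le M+1+\chi$. Hence

$$\mathbb EX=\mathbb E\min(X,Y)+\mathbb E(X-Y)_+\le\varepsilon.$$

Let $\pi$ be greedy for $x$ among the arcs inside $\mathcal S$. It never leaves $\mathcal S$ and satisfies $T_\pi x\le x+\varepsilon$ there. Any of its recurrent classes in $\mathcal S$ has the required average cost. ■

In particular, $\lambda>\varepsilon$ implies $L^*\ge\bar L-nW$ for the original costs. This is a lower bound on the labels of the kind sought in [3].

We apply the following test at each iteration from the $n$th onward. Let $\tau=(I-P^\pi)^{-1}\mathbf 1$ be the expected trip lengths of the current policy, and set $x=L-(\varepsilon/2)\tau$. Then $Tx\le T_\pi x=x+\varepsilon/2$. If $\min_i x_i<-nW$, we stop with outcome (ii). Otherwise,

$$-nW\le L\le0,\qquad \tau\le\bar\tau:=2nW/\varepsilon. \tag{5}$$

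### 2.2 Certifying boundedness

Set

$$p_0=\frac1{d\bar\tau},\qquad H=Cd\left(\gamma+\ln\frac1{p_0}\right)^\gamma=O\!\left(Cd\ln^\gamma(Bm/\varepsilon)\right).$$

The next proposition bounds the curvature of $T$ by its first derivatives, in the spirit of generalized self-concordance [1].

**Proposition 2.** *Let $p_a$ and $P$ be the arc probabilities and transition matrix of the policy greedy for $L$. If $|y_j-y_i|\le1/(4H)$ on every arc, then*

$$(T(L-y))_i\ge(TL)_i-(Py)_i-2H\sum_{a=(i,j)}(p_a+p_0)(y_j-y_i)^2. \tag{6}$$

*Proof.* The inequality is preserved by averaging over $\zeta$, so we condition on $\zeta$. For the arcs leaving $i$, let $\Psi(v)=\mathbb E\min_a(\xi_a+v_a)$. Its partial derivatives are the choice probabilities

$$p_a(v)=\mathbb EU_a,\qquad U_a=\prod_{b\ne a}\bar F_b(\xi_a+v_a-v_b).$$

The densities are bounded, so these probabilities are continuously differentiable. For $b\ne a$,

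$$\frac{\partial p_a}{\partial v_b}=w_{ab}:=\int f_a(x-v_a)f_b(x-v_b)\prod_{e\ne a,b}\bar F_e(x-v_e)\,dx,$$

and $\partial p_a/\partial v_a=-w_a$, where $w_a=\sum_{b\ne a}w_{ab}$.

Each factor of $U_a$ is at least $U_a$, so (H) gives $w_{ab}\le C\,\mathbb E\varphi(U_a)$. The function $\varphi$ is increasing and concave on $[0,1]$. By Jensen's inequality,

$$w_a\le Cd\,\varphi(p_a)\le H(p_a+p_0).$$

Put $h_a=y_j-y_i$ and move along $v-sh$ for $0\le s\le1$. The derivative of $p_a+p_0$ is at most $2\|h\|H(p_a+p_0)$, so this quantity grows by a factor of at most $e^{1/2}<2$. The second derivative of $\Psi$ along the segment is therefore

$$-\sum_{a<b}w_{ab}(h_a-h_b)^2\ge-2\sum_aw_ah_a^2\ge-4H\sum_a(p_a(v)+p_0)h_a^2.$$

With $v_a=\mu_a+\zeta_a+L_j$, we have $(T(L-y))_i=\Psi(v-h)-y_i$. Taylor's formula gives (6). ■

A direct Newton estimate would multiply the error in (6) by the trip length $\bar\tau$. We avoid this loss with a concave change of variable, similar to the Hopf–Cole transformation.

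**Proposition 3.** *Let $L$ and $L'$ be successive label vectors, and let the policy with labels $L'$ satisfy $\tau\le\bar\tau$. If $s=\|L-L'\|\le1/(32H)$, there is an explicit subsolution $x\ge L'-64Hs^2$.*

*Proof.* Let $P$ be the matrix of the policy greedy for $L$, and put $r=L-TL\ge0$. Then $(I-P)(L-L')=r$. Define

$$\sigma=32Hs^2/\bar\tau,\qquad z=L-L'+\sigma\tau.$$

We have $0\le z\le2s$ and $(I-P)z=r+\sigma$.

Let $\psi(u)=u+8H(4su-u^2)$ and $y_i=\psi(z_i)$. On $[0,2s]$ we have $1\le\psi'\le2$. Hence $|y_j-y_i|\le2|z_j-z_i|\le4s$, and Proposition 2 applies.

Write $V_i=\sum_{a=(i,j)}p_a(z_j-z_i)^2$. Since $\psi$ is quadratic and $\psi(0)=0$,

$$y_i-(Py)_i=\psi'(z_i)(r_i+\sigma)+8HV_i\ge r_i+\sigma+8HV_i.$$

The quantity subtracted last in (6) is at most $8HV_i+32Hdp_0s^2=8HV_i+\sigma$. Therefore

$$(T(L-y))_i\ge L_i-r_i-(Py)_i-8HV_i-\sigma\ge L_i-y_i.$$

So $x=L-y$ is a subsolution. Finally, $L'-x=\sigma\tau+(y-z)\le32Hs^2+32Hs^2$. ■

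### 2.3 Detecting unbounded instances

*Proof of Theorem 1.* Until outcome (ii) occurs, all policies are proper and (5) holds from iteration $n$ onward. Labels never increase, and their sum lies in $[-n^2W,0]$. Hence at most $128n^2WH$ of these iterations have $s>1/(128H)$.

Consider the first one with $s\le1/(128H)$. Later labels stay above the subsolution of Proposition 3, so the next step length $s'$ satisfies $64Hs'\le(64Hs)^2$. As $64Hs\le1/2$, we reach $64Hs^2\le\varepsilon$ after $O(\ln\ln(4/\varepsilon))$ further iterations. This is outcome (i). The bounds on $W$ and $H$ give (2). ■

**Corollary.** *Under (T) and (H), if $\lambda\ne0$, one can certify whether the instance is bounded using a total number of iterations given by (2) with $\varepsilon=\min(|\lambda|,1)/2$. The value of $\lambda$ need not be known.*

*Proof.* For $\varepsilon=2^{-1},2^{-2},2^{-4},\dots$, apply Theorem 1 to the given instance and to a copy with every cost raised by $2\varepsilon$. Outcome (i) for the given instance proves boundedness, and it must occur once $\varepsilon<\lambda$. Outcome (ii) for the copy gives a class of original average cost at most $-\varepsilon$, and it must occur once $2\varepsilon<-\lambda$. Begin the sequence at its first term below $1/(Bm)$. The iteration bounds then grow geometrically, and the last has the stated order. ■

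## 3 Constructing slow instances

All three constructions make policy iteration count in binary. We first describe the counter, and then implement it with each kind of cost.

### 3.1 A counter

Fix $K\ge16$ and put $R_l=K^l$. The *main nodes* are the bits $u_1,\dots,u_k$ and the nodes $y_2,\dots,y_k$. Set $y_{k+1}=t$.

- *Exit $l$*, for $1\le l\le k$, leads to $u_l$ at price $R_l$. *Exit 0* leads to $t$ at price 0.
- Bit $u_i$ has every exit except exit $i$. Node $y_j$ has exits $0,j,\dots,k$.
- Bit $u_i$ also has a *target*, which leads to $y_{i+1}$ at price $-2R_i$.

Given labels $Q$, the *excess* of an exit or target at a node $x$ is its price, plus the label of its endpoint, minus $Q(x)$.

Read $b\in\{0,1\}^k$ as a binary number with least significant digit $b_1$. Call $u_l$ *closed* if $b_l=1$ and *open* otherwise. With $Y_j=-\sum_{l\ge j}b_lR_l$, define

$$Q^b(y_j)=Y_j,\qquad Q^b(u_l)=\begin{cases}Y_l-R_l&\text{if }u_l\text{ is closed},\\ Y_1&\text{if }u_l\text{ is open}.\end{cases}$$

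The *home* of an open bit or of a node $y_j$ is its exit to the closed bit of least index available to it, or exit 0 if there is none. Following homes and the targets of closed bits gives a *route* from each main node to $t$. A route never repeats a node and never enters an open bit.

If $i$ is the least open index, let $Q^{b+}$ be obtained from $Q^b$ by lowering the label of $u_i$ until its target has excess zero. The *movers* are the bits $u_l$ with $l<i$, the open bits with $l>i$, and the nodes $y_j$ with $j\le i$. They are exactly the nodes whose home for $b+1$ is exit $i$.

**Proposition 4.**

*(a) Under $Q^b$, homes and targets of closed bits have excess 0, and all other exits have excess at least 1. The target of an open bit $u_l$ has excess between $-2R_l$ and $-2R_l(1-1/K)$.*

*(b) The vector $\Delta=Q^{b+}-Q^{b+1}$ vanishes off the movers and lies in $[(1-3/K)R_i,R_i]$ on them. Under $Q^{b+}$, exit $i$ has excess $-\Delta_x$ at each mover $x$, and the homes for $b$ at nodes other than $u_i$ have excess 0. All other exits have excess at least 1.*

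*(c) There are labels $X=O(K^k)$ under which every exit and target has excess at least $1/(4k)$.*

*Proof.* We use $\sum_{h<l}R_h<R_l/(K-1)$.

(a) The price of exit $l$ plus $Q^b(u_l)$ is $Y_l$ if $u_l$ is closed and $Y_1+R_l$ otherwise. At an open bit or a node $y_j$, the home therefore has excess 0. Any other exit to a closed bit or to $t$ skips a closed bit and has excess at least $K$. An exit to an open bit $u_l$ has excess at least $R_l-\sum_{h<l}R_h$, and so does every exit at a closed bit $u_l$. The target of $u_l$ has excess 0 if $u_l$ is closed, and $-2R_l+\sum_{h<l}b_hR_h$ if it is open.

(b) Every mover has label $Y_{i+1}-R_i$ under $Q^{b+1}$, which equals $R_i+Q^{b+}(u_i)$. Its label under $Q^b$ is between $Y_{i+1}-2\sum_{h<i}R_h$ and $Y_{i+1}$. The other labels of $Q^{b+}$ and $Q^{b+1}$ agree. For the excesses, apply (a) for $b+1$ to exit $i$, and (a) for $b$ to the other exits.

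(c) Start from $Q^{1\cdots1}$ and subtract $r/(4k)$ from the $r$th node of the list $u_k,y_k,u_{k-1},\dots,y_2,u_1$. Each zero excess becomes $1/(4k)$, and the others remain at least $1/2$. ■

### 3.2 Discrete costs

Take $K=16$ and $\delta=2^{-7k-7}$, and consider the following MDP. Node $y_j$ may take any of its exits. Bit $u_l$ has two kinds of action.

- Action $(e,j)$, for an exit $e$ and $1\le j\le l$, takes exit $e$ with probability $4^{-j}$, paying its price plus $2^{-j-1}$.
- The *closing* action takes the target with probability $\delta$, paying its price.

With the remaining probability, each action returns to $u_l$ at no cost.

Let $i$ be the least open index of $b$. For $1\le j\le i$, let $\pi(b,j)$ be the policy in which closed bits use the closing action, each open bit uses $(\text{home},j)$, and each $y$-node uses its home. Its labels are $Q^b$, increased by $2^{-j-1}$ at the open bits.

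**Proposition 5.** *Policy iteration passes from $\pi(b,1)$ through $\pi(b,2),\dots,\pi(b,i)$ and one further policy to $\pi(b+1,1)$. At each step and node, the greedy action is better than every other action by at least $\delta$.*

*Proof.* The *gain* of an action is the current label minus the action's one-step value. Consider $\pi(b,j)$. By Proposition 4(a), every action using an exit other than a home has gain at most $-4^{-k}/2$. So closed bits and $y$-nodes keep their actions.

At an open bit, $(\text{home},j')$ has gain $4^{-j'}(2^{-j-1}-2^{-j'-1})$. This is $8^{-j}/16$ for $j'=j+1$, at most $8^{-j}/32$ for larger $j'$, and nonpositive for $j'\le j$. The closing action has gain between $\delta$ and $3\delta R_k<8^{-k}/32$. Thus an open bit $u_l$ moves to level $j+1$ if $j<l$, and closes if $j=l$.

The policy after $\pi(b,i)$ therefore has labels $Q^{b+}$, increased by $2^{-i-2}$ at the remaining open bits. Now apply Proposition 4(b). At a mover $x$ that is a bit, action $(i,1)$ has gain at least $(\Delta_x-1/4)/4$. Every other gain is at most $(\Delta_x+1/4)/16$, and $\Delta_x\ge13$. A mover $y_j$ takes exit $i$, with gain $\Delta_{y_j}$ against at most 0. All other nodes keep their actions, as before. The result is $\pi(b+1,1)$. ■

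Replace each action of probability $2^{-r}$ by a chain of $r$ *coins*. A coin is a cost-free node that moves to the next node of the chain or back to the bit, each with probability $1/2$. The chain ends at a node with a single arc carrying the payment. We call the result the *ideal network*. It has $O(k^4)$ arcs. The label of the first coin of a chain is the value of the action, so Proposition 5 still applies.

*Proof of Theorem 3(a).* Let $A=8R_k$. Implement a coin by two arcs. The first costs $-A$ or $3A$ with equal probability, and the second costs $A$. All labels in Proposition 5 differ by less than $2A$, so a greedy traveler takes the first arc exactly when it is cheap. Each arc is then used with probability $1/2$, and the expected payment is zero. The simulation is exact.

Next, replace the closing action of $u_k$ by an arc of cost $-\delta$ to a coin whose two arcs both return to $u_k$. Choosing this arc creates a recurrent class of negative average cost. Its gain is always $\delta$, so the proof of Proposition 5 is unchanged until it is chosen. Starting from $\pi(0,1)$, this happens only after $b$ has taken $2^{k-1}$ values.

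Finally, every cycle contains a coin arc, which has mean $A$. Each other arc of negative cost on the cycle can be paired with an adjacent coin arc of its own. All cycles therefore have positive expected cost. ■

### 3.3 Heavy tails

For an $F$-instance, let $Z=\xi-\xi'$ be the difference of two independent samples, and put

$$g(z)=\Pr(Z>z),\qquad G(z)=\mathbb E(Z-z)_+.$$

A *fork with offset $z$* is a node with a *default* arc of mean $G(z)$ to a node $v$ and a *side* arc of mean $G(z)+z$ to a node $w$. With $D=L_w-L_v$, its entry of $TL$ is

$$L_v+G(z)-G(z+D)=L_v+\int_0^Dg(z+s)\,ds. \tag{7}$$

A greedy policy takes the side arc with a probability $p$ between $\Pr(Z>z+D)$ and $\Pr(Z\ge z+D)$. Its expected payment is

$$\int_0^D\big(g(z+s)-p\big)\,ds. \tag{8}$$

A heavy tail makes $g$ almost constant on some long interval. Forks with offsets in that interval almost ignore the labels, so they can serve as coins.

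**Proposition 6.** *There is an absolute constant $\kappa$ with the following property. Let $F$ have mean zero, and put $\ell_k=-\ln\Pr(|\xi|>2^{\kappa k})$. For every large $k$ with $\ell_k\le2^k$, there is an $F$-instance with $O(k^4)$ arcs and $\lambda\ge e^{-\ell_k}/4$ on which, from some proper policy, the first $2^{k-1}$ policies have $\|L-L^*\|\ge1$.*

*Proof.* Use the ideal network with the original closing action at $u_k$. Let $\sigma=\delta/(12k)$. Extend the labels $X$ of Proposition 4(c) backward along each chain, giving every node its one-step value minus $\sigma$. This lowers the value of an action by at most $2\sigma$. Hence $TX\ge X+\sigma$ in the ideal network.

Choose $\Theta=2^{c_1k}$, with $c_1$ an absolute constant, to exceed all of the following: $1/\sigma$, the absolute costs, $\|X\|$, and the absolute labels and expected trip lengths of the policies in Proposition 5. Such a choice exists because a route has at most $2k$ main nodes and each action succeeds with probability at least $\delta$. Put

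$$\eta=\Theta^{-4},\qquad S=\Theta^8,\qquad \Lambda=4\Theta S.$$

*A flat interval.* By symmetry of $Z$ and Markov's inequality,

$$g(x)\ge\tfrac14\Pr\big(|\xi|>x+2\mathbb E|\xi|\big)\qquad(x\ge0).$$

Take $\lceil2^{k+2}/\eta\rceil$ consecutive intervals of length $4\Lambda$, starting at $4\Lambda$. For a suitable $\kappa$ and large $k$, they end before $2^{\kappa k}-2\mathbb E|\xi|$. Across them, $\ln g$ falls by at most $\ell_k+\ln4\le2^{k+1}$. On one of them, therefore, $g$ varies by a factor of at most $1+\eta$. Let $z$ be its midpoint and $q=g(z)$. Then

$$e^{-\ell_k}/4\le q\le\mathbb E|Z|/z\le\eta.$$

*The instance.* At nodes other than coins, give each arc a mean equal to $S$ times its ideal cost. Replace a coin with outcomes $w_1,w_2$ by two forks $r_1,r_2$ of offset $z$, entered at $r_1$. Their default arcs lead to each other, and the side arc of $r_j$ leads to $w_j$. Initially, use the arcs of $\pi(0,1)$, and let each fork act greedily for $D=0$.

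*The iterates.* Suppose that the labels are within $S\delta/4$ of $S$ times the ideal labels, where both forks of a coin are compared with that coin. At a node other than a fork, the ideal greedy arc leads by at least $S\delta/2$ in expectation. Another arc is chosen with probability at most $4m\mathbb E|\xi|/(S\delta)\le\eta$. The expected payment is within $O(\eta\Lambda)$ of its scaled ideal value.

At a fork, the side arc has probability $q(1+O(\eta))$, and the expected payment is $O(\eta q\Lambda)$ by (8). A traveler starting at either fork of a pair leaves it after $O(1/q)$ expected steps. She pays $O(\eta\Lambda)$ in expectation and reaches each outcome with probability $1/2+O(\eta)$.

Count passage through a pair as one step. The transition matrix is then within $O(\eta)$ of the ideal matrix $P$ in the maximum row sum norm, and $\|(I-P)^{-1}\|\le\Theta$. So the new policy is proper, and its labels are within $O(\eta\Lambda\Theta)\le S\delta/4$ of $S$ times the next ideal labels. The same estimate applies to the initial policy.

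By induction, policy iteration follows Proposition 5. For the first $2^{k-1}$ policies $u_k$ is open, and its label exceeds a later label of $u_k$ by more than 1.

*The margin.* Let $x=SX$, with $r_1$ taking the label of its coin, and set $x_{r_2}=x_{r_1}+q(x_{w_2}-x_{w_1})/2$. By (7), at both forks the entry of $Tx-x$ is

$$q\left(\frac{x_{w_1}+x_{w_2}}2-x_{r_1}\right)+O(\eta q\Lambda)\ge q.$$

At the other nodes it is at least $S\sigma-m\mathbb E|\xi|\ge1$. Hence $\lambda\ge q$. ■

*Proof of Theorems 2 and 3(b).* The tail bound in Theorem 2 implies (T) for every large enough $\gamma$ and a suitable $B$. Condition (H) persists when $\gamma$ is increased. Since $\lambda>\varepsilon$ excludes outcome (ii), Theorem 1 proves sufficiency.

Suppose the tail bound fails. For each $c>0$ there are then arbitrarily large $x$ with $\Pr(|\xi|>x)>\exp(-x^c)$. Taking $k=\lfloor\kappa^{-1}\log_2x\rfloor$ gives $\ell_k\le2^{c\kappa(k+1)}$. For small $c$, Proposition 6 applies, and we set $\varepsilon=e^{-\ell_k}/8$. Any fixed polynomial in $m$ and $\ln(1/\varepsilon)$ is below $2^{k-1}$ when $c$ is small enough and $k$ is large. This proves necessity.

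Under the hypothesis of Theorem 3(b), $\ell_k=k^{O(1)}$, and the same choice of $\varepsilon$ proves that statement. ■

### 3.4 Bounded noise

We now prove Theorem 3(c). Bounded noise provides no long flat interval, so we make the prices tiny instead. Forks are then almost linear, and exits are chosen at the edge of the support. Policy iteration approaches such an edge geometrically, and this gradual approach replaces the levels of Section 3.2.

Let $\Gamma(v)=G(z_0-v)$. This convex function vanishes for $v\le0$. By (3), for small $v>0$,

$$\Gamma'(v)=c_0v^{\alpha-1}(1+O(v^\beta)),\qquad \frac{\Gamma(v)}{\Gamma'(v)}=\frac v\alpha(1+O(v^\beta)). \tag{9}$$

A bounded density makes $g$ Lipschitz and gives $\Gamma'(v)=O(v^2)$, so $\alpha\ge3$. Put $\theta=1-1/\alpha$. Constants below may depend on $F$, but not on $k$ or the iteration.

The map $\omega\mapsto\theta(\omega-\omega^{1-\alpha})$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $\omega_0=1/2$, and let $\omega_{j+1}$ be the preimage of $\omega_j$.

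**Proposition 7.** *The sequence $\theta^j\omega_j$ increases to a finite limit $\omega^*$. There is $\nu>0$, independent of $M$, with the following property. Suppose that*

$$x_{s+1}=\theta\big((1+e_s)x_s-a_sx_s^{1-\alpha}\big),$$

*where $|x_0/\omega_M-1|\le\nu$, $\sum_s|e_s|\le\nu$, and $|a_s-1|\le\nu$. Then $|x_s/\omega_{M-s}-1|\le1/2$ for $s\le M$, and $-O(1)\le x_{M+1}<0$.*

*Proof.* We have $\omega_1>1$ and $\omega_{j+1}>\omega_j/\theta$. The increments of $\theta^j\omega_j$ are $\theta^{j+1}\omega_{j+1}^{1-\alpha}$, which are positive and summable.

Write $x_s=(1+\epsilon_s)\omega_{M-s}$ and $r_s=\omega_{M-s}^{-\alpha}$. For $s<M$ we have $r_s\le\omega_1^{-\alpha}<1$ and

$$1+\epsilon_{s+1}=\frac{(1+e_s)(1+\epsilon_s)-a_sr_s(1+\epsilon_s)^{1-\alpha}}{1-r_s}.$$

While $|\epsilon_s|\le1/2$, it follows that

$$|\epsilon_{s+1}|\le(1+O(r_s))|\epsilon_s|+O(|e_s|+\nu r_s).$$

Since $\sum_sr_s=O(1)$, induction gives $\epsilon_s=O(\nu)$. For small $\nu$ this proves the bound for $s\le M$. Then $x_M\in[1/4,3/4]$, and one more step gives the last claim. ■

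*Proof of Theorem 3(c).* Fix an integer $J$ such that $K=\theta^{-J}\ge\max(16,4/\nu)$. Set

$$\rho=K^{-2k},\qquad \eta=\rho^2,\qquad \rho_l=\rho\theta^{2l}/\omega^*.$$

Choose $S=2^{-O(k)}$ so small that $(SK^k)^\beta\le\eta$ and $SK^{2k}\le\eta$. Put

$$\delta_l=\frac{c_0\theta S^{\alpha-1}\rho_l^\alpha}{2R_l}.$$

We write the labels of main nodes as $SQ$ and compute excesses from $Q$.

*Step 1: the instance.* Each $y$-node has a loop of mean $\Gamma(S\eta)$. An exit of price $R$ at that node is an arc of mean $\Gamma(S\eta)+z_0+SR$.

At $u_l$, an exit of price $R$ is an arc of mean $z_0+SR$. There is also an arc of mean zero to the first of a private chain of forks $h_1,\dots,h_r$. Each default arc of this chain returns to $u_l$, and each side arc continues along the chain. The last side arc leads to $y_{l+1}$, with $-2R_lS$ added to its mean. Choose the offsets $z_j$ so that $q_j=g(z_j)\in[1/4,1/2]$ and $\prod_jq_j=\delta_l$. This takes $r=O(k)$ forks, so $m=O(k^2)$.

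Let $D_j=L_{h_j}-L_{u_l}$, and let $D_{r+1}$ be $S$ times the excess of the target. The *slack* of an exit is minus its excess at a $y$-node, and minus its excess plus $D_1/S$ at a bit. An exit of nonpositive slack is chosen with probability zero. If just one exit has positive slack $v$, it is chosen with probability $\Gamma'(Sv)$ and lowers the node's entry of $TL$ by $\Gamma(Sv)$.

Initially, let the forks act greedily for $D=0$. Let each main node act greedily for slack 1 at exit 0 and negative slack elsewhere. This policy is proper. Each $y$-node has label $\theta S+O(S\eta)$. The label of each bit is a convex combination of $S-\Gamma(S)/\Gamma'(S)$ and its target value. All initial main labels are therefore $O(SK^k)$.

*Step 2: the margin.* Give the main nodes the labels $SX$, and set $D_j=8^{j-r-1}S/(4k)$ for $j\le r$. No exit has positive slack. Thus the entry of $TL-L$ is $\Gamma(S\eta)$ at a $y$-node and $D_1$ at a bit.

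At a fork, $D_{j+1}\ge8D_j$ and $g\ge1/5$ on $[z_j,z_j+8D_j]$. By (7), the entry is at least $3D_j/5$. Hence $\lambda\ge2^{-O(k)}$.

It follows that all iterates are proper. Their main labels stay between $SX$ and the initial labels, so they are always $O(SK^k)$.

*Step 3: one iteration.* Let $\Lambda=O(SK^k)$ bound $|D_{r+1}|$ at all iterations, and write $\bar q_j=q_j\cdots q_r$, with $\bar q_{r+1}=1$. Suppose the forks act greedily for differences satisfying $|D_j|\le2\Lambda\bar q_j$, as they do initially. By (7), (8), and the Lipschitz property of $g$,

$$D'_j=q_jD'_{j+1}+O\big(|D_{j+1}D'_{j+1}|+D_{j+1}^2\big).$$

Divide by $\bar q_j$ and use downward induction on $j$. The errors are $O(\Lambda^2\bar q_{j+1})$, which sum to $O(\Lambda^2)$. Thus $D'_j=\bar q_j(D'_{r+1}+O(\Lambda^2))$, and the assumed bound persists. If $E'$ is the new excess of the target, then

$$D'_1=\delta_lS\,(E'+O(\eta)). \tag{10}$$

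In particular, slack always equals minus excess up to $O(\eta)$.

If a bit has no exit of positive slack, then $D'_1=0$, and so

$$E'=O(\eta). \tag{11}$$

If $u_l$ has exactly one such exit, of slack $v$, policy evaluation gives $D'_1=\Gamma(Sv)+S\Gamma'(Sv)(v'-v)$. By (9) and (10),

$$v'=\theta\left((1+O(\eta))v-a\rho_l^\alpha v^{1-\alpha}\right),\qquad a=-\frac{E'}{2R_l}+O(\eta K^k). \tag{12}$$

At a $y$-node with one such exit, the equation is $\Gamma(S\eta)=\Gamma(Sv)+S\Gamma'(Sv)(v'-v)$. If $v\ge\eta$, convexity and (9) give

$$v'\ge\eta,\qquad v'=\theta v+O(\eta K^k). \tag{13}$$

We also need the case in which $v\ge1$ and a second exit has slack in $(0,2\rho]$. That exit is chosen with probability at most $\Gamma'(2\rho S)$. It changes the evaluation equation by $O(\Gamma'(2\rho S)SK^k)$, and therefore adds only $O(\rho^2K^k)=O(\rho)$ to the formulas for $v'$.

*Step 4: one value of the counter.* We divide the run into stages, one for each $b$ with an open bit. For $b>0$, let $i$ be the index that closed in passing from $b-1$ to $b$, and let the movers and $\Delta$ be those of that increment. For $b=0$, take $i=0$ and $R_0=1$, and treat every main node as a mover with $\Delta_x=1$. In both cases all open bits are movers, and routes enter only non-movers.

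The stage begins, at time $s=1$, with the following properties.

- Each mover has home slack $\theta\Delta_x+O(k\rho)$.
- Each other $y$-node has home slack in $[\eta,2\rho]$.
- Each closed bit has target excess $O(\eta)$.

For $b=0$, these follow from (12) and (13).

Put $M_l=2Jk+2l+Ji$, so that $R_i/\rho_l=\omega^*\theta^{-M_l}$. Let $l^*$ be the least open index. We claim that for $1\le s\le M_{l^*}+1$, the last two properties persist and each mover has home slack $\theta^s\Delta_x+O(k\rho)$. We also claim that the home slack $v$ of each open bit $u_l$ satisfies

$$\tfrac12\,\omega_{M_l-s}\le v/\rho_l\le\tfrac32\,\omega_{M_l-s}\qquad\text{when }s\le M_l. \tag{14}$$

At $s=1$, the ratio of $v/\rho_l$ to $\omega_{M_l-1}$ is within $3/K+o(1)\le\nu$ of 1.

Assume the claims through time $s\le M_{l^*}$. Summing slacks along routes gives

$$Q=Q^b+\theta^s\Delta+O(k\rho). \tag{15}$$

An exit other than a home has excess at least 1 under $Q^b$, and at least 0 under $Q^b+\Delta$. This follows from Proposition 4, and is immediate for $b=0$. By (15), its excess is at least $1-\theta-o(1)$, so its slack is negative. Equations (11)–(13) therefore govern the next iteration. Equations (11) and (13) preserve the claims for closed bits and $y$-nodes.

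It remains to control the coefficient $a$ in (12). Step 2 gives $a=O(K^k)$, and (14) gives $v\ge\rho_l/4$. The term containing $a$ is thus $O(K^k\rho)=o(1)$, and the new labels are $Q^b+\theta^{s+1}\Delta+o(1)$. There are two cases.

- If $\theta^{s+1}R_i\le1$, Proposition 4(a) gives $|a-1|\le2/K\le\nu$.
- Otherwise $v\ge1/2$, and the term containing $a$ is $O(K^k\rho^\alpha)=O(\eta)$. We may replace $a$ by 1 and absorb the difference in the factor $1+O(\eta)$.

In both cases $v'=\theta v+O(\rho)$. These errors sum geometrically, which preserves the estimate for movers. Moreover, $v/\rho_l$ obeys the recurrence of Proposition 7 with $\sum|e_s|=O(k\eta)$. That proposition gives (14) and completes the induction.

*Step 5: the increment.* By Proposition 7, the home slack of $u_{l^*}$ is negative at time $M_{l^*}+1$. Its other slacks are negative by (15). So (11) puts its target excess at $O(\eta)$ at time $M_{l^*}+2$.

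No route enters $u_{l^*}$, and $M_l\ge M_{l^*}+2$ for every other open bit. The estimates of Step 4 therefore hold for all other nodes for this additional iteration. We now have $\theta^sR_i\le\rho$. By (13), (14), and $\omega_j\le\omega^*\theta^{-j}$, all remaining home slacks lie in $(0,2\rho]$.

Summing along routes again gives $Q=Q^{b+}+O(k\rho)$. The constant here comes from the bound $2\rho$, so errors do not accumulate from stage to stage.

Apply Proposition 4(b) to this increment, with its new movers and vector $\Delta$. Each mover has slack $\Delta_x+O(k\rho)\ge1$ at exit $l^*$. Its old home, if it had one, has slack at most $2\rho$, and its other exits have negative slack. By Step 3, its next slack at exit $l^*$ is $\theta\Delta_x+O(k\rho)$. The non-movers obey (11) or (13). These are the starting properties of the stage for $b+1$.

The counter thus passes through $2^{k-1}$ stages before $u_k$ closes. Until then, the label of $u_k$ exceeds a later label of that node by at least $S$. Taking $\varepsilon=2^{-O(k)}$ below both $S$ and the margin of Step 2 completes the proof. ■

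## 4 Conclusion

Network structure alone does not make policy iteration polynomial for the OSP problem: independent two-point costs can delay the detection of an unbounded instance for superpolynomially many iterations. When fluctuations have light tails, the network does confine the labels to a narrow range. Under a hazard rate condition, this gives a polynomial bound that is independent of the mean costs. For a common noise law satisfying that condition, stretched-exponential decay is the exact dividing line.

Two questions remain. Our classification does not cover every light-tailed law that violates the hazard condition, although it includes the standard bounded laws listed below. Also, the lower bounds use chosen initial policies. Theorem 1 holds from any proper policy, but we do not know whether the slow runs persist when one starts from the shortest path tree for the mean costs, as suggested in [3].

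## Appendix A Examples

Each law below is centered to have mean zero. A fixed change of scale affects only the constants.

*Polynomial cases.* The exponential, logistic, Laplace, inverse Gaussian, and gamma (shape at least one) laws have bounded hazard rates. They satisfy (H) with $\gamma=1$, and so do the following three laws.

- The standard normal hazard rate is at most $1+\max(x,0)$, while $\ln(1/\bar F(x))\ge x^2/2$ for $x\ge0$.
- Logit costs have $\bar F(x)=\exp(-e^x)$ up to a shift, so the hazard rate equals $\ln(1/\bar F)$.
- A Weibull law of shape $r\ge1$ has hazard rate $r(\ln(1/\bar F))^{1-1/r}$.

All of these laws have exponential or lighter tails. For each of them, Theorem 1 gives $O(n^2d\ln^2(m/\varepsilon))$ iterations.

*Heavy tails.* The quantity $-\ln\Pr(|\xi|>x)$ is $O(\ln^2x)$ for the lognormal law, and $O(\ln x)$ for Pareto and Student laws with a finite mean. Theorem 3(b) applies.

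*Bounded support.* Suppose the density is bounded and, at distance $v$ from the two ends of its support, equals a positive constant times $v^{a-1}(1+O(v))$ and $v^{b-1}(1+O(v))$, respectively. Convolution gives (3) with $\alpha=a+b+1$ and $\beta=1$. Theorem 3(c) therefore covers the uniform and two-sided truncated normal laws ($\alpha=3$), the symmetric triangular law ($\alpha=5$), and beta laws with both parameters at least one.
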